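\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\T}{{\top}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Ocal}{{\mathcal O}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\Ycal}{{\mathcal Y}}
\newcommand{\isdef}{\mathrel{\mathrel{\mathop:}=}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}

\title{A short proof of the low-rank error bound in\\
kernel methods for American option pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
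We give a short proof of the error bound of Multerer, Schneider and Segala for
the low-rank conditional mean embedding used in American option pricing. The
proof inserts the low-rank estimator into the normal equation of the full
estimator. The residual is a $2\times2$ block matrix in which one block
vanishes and each of the others has a discarded part of the features as a
factor. Taking its norm proves the theorem in a stronger form: the second of
the two original error terms is absent, and a Frobenius norm in the first
becomes a spectral norm. The constant in the resulting bound is optimal.
\end{abstract}

\section{Introduction}
Pricing an American option by simulation requires an estimate of the
continuation value, a conditional expectation, at every exercise date. The
regression methods of \citet{TVR01} and \citet{LS01} fit a new model at each
date. \citet{MSS26} instead learn the conditional expectation operator once, as
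a \emph{conditional mean embedding} (CME) in a reproducing kernel Hilbert space
(RKHS), and compress it by pivoted Cholesky decompositions of the input and
output kernel matrices. Their main theorem, Theorem~4.1, bounds the distance
between the full and the compressed estimator.

That theorem is the CME counterpart of \citet[Lemma~4.4]{FMS25}. Its proof
splits the error at the orthogonal projection of the full estimator onto the
reduced space. The projection error is expanded into traces of matrix products,
which are simplified, telescoped and estimated. The other part, a coefficient
error, remains in the statement. To reach an explicit bound,
\citet[Proposition~4.2]{MSS26} estimate it by a second argument, based on the
Woodbury and resolvent identities.

Related bounds are known for Nystr\"om approximations. For scalar outputs,
\citet{WKS21} control the RKHS distance between exact and approximate kernel
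ridge regression by the trace error of the kernel matrix, and \citet{RCR15}
derive statistical rates. \citet{EBLA24} project both inputs and outputs, with
random projections, and prove excess risk bounds that hold with high
probability. \citet{FT26} treat the reduced estimator as a Galerkin
approximation and apply C\'ea's lemma.

The present note does not split the error. It estimates the residual of the
normal equation, a classical device in least-squares perturbation theory
\citep{GW66,Wed73}. We combine this with two other standard facts: pivoted
Cholesky orthonormalizes the selected features \citep[see][]{PS11}, and the
residual of a Galerkin approximation is orthogonal to the trial space. Our
contribution is the block identity \eqref{eq:key} that results, and it has
three consequences.
\begin{enumerate}
\item Its norm gives Theorem~4.1 of \citet{MSS26} and their explicit bound in
one step, with no trace expansion and no comparison of two resolvents.
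\item The coefficient error can be deleted from that theorem, and the Frobenius
norm of the regularized inverse can be replaced by its spectral norm.
\item Its vanishing block gives their Proposition~4.2, although the error bound
no longer needs that result.
\end{enumerate}

Section~\ref{sec:cme} defines the two estimators, Section~\ref{sec:rate} states
the results, and Section~\ref{sec:conclusion} concludes. The theorem is proved
in Appendix~\ref{app:thm} and the coefficient estimate in
Appendix~\ref{app:prop}. Only elementary linear algebra is used.

\section{Conditional mean embedding}\label{sec:cme}
We keep the notation of \citet{MSS26}. Let $\Hcal_\Xcal$ and $\Hcal_\Ycal$ be
RKHS on $\Xcal$ and $\Ycal$ with kernels $k_\Xcal$ and $k_\Ycal$, and let
$\Hcal=\Hcal_\Xcal\otimes\Hcal_\Ycal$. A sample $(x_i,y_i)$, $i=1,\dots,n$,
determines the rows of features
\[
\bm\Phi_X\isdef[k_\Xcal(x_1,\cdot),\dots,k_\Xcal(x_n,\cdot)],\qquad
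\bm\Phi_Y\isdef[k_\Ycal(y_1,\cdot),\dots,k_\Ycal(y_n,\cdot)].
\]
Their Gram matrices are the kernel matrices $\bm K_X$ and $\bm K_Y$, which may
be singular. For $\lambda>0$, the empirical CME \citep{SHSF09,GLBPGP12} is
\begin{equation}\label{eq:full}
\hat\mu\isdef\bm\Phi_Y\bm F\bm\Phi_X^\T\in\Hcal,\qquad
\bm F\isdef(\bm K_X+n\lambda\bm I)^{-1}.
\end{equation}
In option pricing, $x_i$ and $y_i$ are consecutive states of a simulated path.
If $f\in\Hcal_\Ycal$ is the value at the next date, then
$\langle\hat\mu,k_\Xcal(x,\cdot)\otimes f\rangle_\Hcal$ estimates the
continuation value in state $x$.

\subsection{Pivoted Cholesky and orthonormal basis}
Let $\bm K$ be a kernel matrix and $\varepsilon\geq0$ a tolerance. The pivoted
Cholesky algorithm \citep{HPS12,FMS25} starts from empty matrices $\bm L$ and
$\bm B$. While $\trace(\bm K-\bm L\bm L^\T)>\varepsilon$, it finds the largest
diagonal entry $d>0$ of $\bm K-\bm L\bm L^\T$, say at position $p$, and appends
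to $\bm L$ and $\bm B$ the respective columns
\[
\bm\ell=d^{-1/2}(\bm K-\bm L\bm L^\T)\bm e_p,\qquad
\bm b=d^{-1/2}(\bm I-\bm B\bm L^\T)\bm e_p.
\]
The output $\bm L,\bm B\in\R^{n\times m}$ satisfies $\bm K\bm B=\bm L$ and
$\bm B^\T\bm L=\bm I$ \citep[Theorem~4.1]{FMS25}. Indeed, if both relations
hold before a step, they hold after it, because
\[
\bm K\bm b=\bm\ell,\quad \bm B^\T\bm\ell=\bm0,\quad
\bm b^\T\bm L=\bm\ell^\T\bm B=\bm0,\quad
\bm b^\T\bm\ell=d^{-1/2}\bm e_p^\T\bm\ell=1.
\]
With a spectral decomposition $\bm L^\T\bm L=\bm V\bm\Lambda\bm V^\T$ and
$\bm Q\isdef\bm B\bm V$, it follows that
\begin{equation}\label{eq:Q}
\bm Q^\T\bm K\bm Q=\bm I,\qquad \bm Q^\T\bm K=(\bm L\bm V)^\T.
\end{equation}

\subsection{Low-rank approximation of CME}
We apply this construction to $\bm K_X$ and $\bm K_Y$, mark the outputs by
subscripts, and denote the truncation errors by
\[
\varepsilon_X\isdef\trace(\bm K_X-\bm L_X\bm L_X^\T),\qquad
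\varepsilon_Y\isdef\trace(\bm K_Y-\bm L_Y\bm L_Y^\T).
\]
The low-rank estimator of \citet{MSS26} is
\begin{equation}\label{eq:lowrank}
\tilde\mu\isdef\bm\Phi_Y\bm Q_Y\tilde{\bm F}\bm Q_X^\T\bm\Phi_X^\T,\qquad
\tilde{\bm F}\isdef(\bm L_Y\bm V_Y)^\T(\bm L_X\bm V_X)
(\bm\Lambda_X+n\lambda\bm I)^{-1}.
\end{equation}
It lies in the reduced space
\[
\tilde\Hcal\isdef\spn\big\{(\bm\Phi_X\bm Q_X)_i\otimes(\bm\Phi_Y\bm Q_Y)_j:
i=1,\dots,m_X,\ j=1,\dots,m_Y\big\}.
\]

\section{Error bound for low-rank CME}\label{sec:rate}
We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the
Frobenius norm. In the next result, the projection formula and
\eqref{eq:original} make up Theorem~4.1 of \citet{MSS26}, and
\eqref{eq:main} is the stronger bound that the proof delivers.

\begin{theorem}[Low-rank approximation error]\label{thm:main}
Let $\hat\mu$ and $\tilde\mu$ be as in \eqref{eq:full} and \eqref{eq:lowrank}.
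Projecting $\hat\mu$ orthogonally onto $\tilde\Hcal$ gives
$\hat\mu_{\tilde\Hcal}
=\bm\Phi_Y\bm Q_Y\bm F_{\tilde\Hcal}\bm Q_X^\T\bm\Phi_X^\T$, where
\begin{equation}\label{eq:proj}
\bm F_{\tilde\Hcal}=\argmin_{\bm F'\in\R^{m_Y\times m_X}}
\big\|\hat\mu-\bm\Phi_Y\bm Q_Y\bm F'\bm Q_X^\T\bm\Phi_X^\T\big\|_\Hcal^2
=(\bm L_Y\bm V_Y)^\T\bm F\bm L_X\bm V_X.
\end{equation}
The two estimators satisfy
\begin{equation}\label{eq:main}
\|\hat\mu-\tilde\mu\|_\Hcal^2\leq\|\bm F\|_2^2
\big(\varepsilon_X\trace(\bm K_Y)+\varepsilon_Y\trace(\bm K_X)\big).
\end{equation}
In particular, if $\varepsilon_X,\varepsilon_Y\leq\varepsilon$, then
\begin{equation}\label{eq:original}
\|\hat\mu-\tilde\mu\|_\Hcal^2\leq
\varepsilon\|\bm F\|_F^2\big(\trace(\bm K_X)+\trace(\bm K_Y)\big)
+\|\bm F_{\tilde\Hcal}-\tilde{\bm F}\|_F^2.
\end{equation}
\end{theorem}

Appendix~\ref{app:thm} contains the proof, which also covers $\lambda=0$ when
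$\bm K_X$ is invertible. By \eqref{eq:main}, the last term in
\eqref{eq:original} is superfluous. Its known estimate is nevertheless a
by-product of the same proof, as Appendix~\ref{app:prop} shows.

\begin{proposition}[{Coefficient error; \citealp[Proposition~4.2]{MSS26}}]
\label{prop:coeff}
For $\lambda>0$,
\[
\|\bm F_{\tilde\Hcal}-\tilde{\bm F}\|_F^2\leq
\frac{\varepsilon_X^2}{(n\lambda)^4}\trace(\bm K_X)\trace(\bm K_Y).
\]
\end{proposition}

The low-rank error enters the pricing analysis of \citet[Section~5]{MSS26} only
through the bound $\|\hat\mu-\tilde\mu\|_\Hcal^2\leq\delta^{LR}$, where
\[
\delta^{LR}=\varepsilon\|\bm F\|_F^2\big(\trace(\bm K_X)+\trace(\bm K_Y)\big)
+\frac{\varepsilon^2}{(n\lambda)^4}\trace(\bm K_X)\trace(\bm K_Y).
\]
The right-hand side of \eqref{eq:main} is at most the first summand and can
take the place of $\delta^{LR}$. That analysis also draws on the statistical
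rates of \citet{LMMG24} and the backward error propagation of \citet{Zan09}.
These are separate from the theorem, and we do not revisit their application.

\begin{remark}[Behavior of the bound for $\lambda=n^{-1/2}$]
Let both traces be of order $n$. Since $\|\bm F\|_2\leq1/(n\lambda)$, the bound
\eqref{eq:main} is $\Ocal(\varepsilon)$ for $\lambda=n^{-1/2}$, uniformly in
$n$. If $\bm K_X$ has rank $r<n$, then $1/(n\lambda)$ is an eigenvalue of
$\bm F$ of multiplicity $n-r$, so that $\|\bm F\|_F^2\geq(n-r)\|\bm F\|_2^2$.
Hence \eqref{eq:main} improves on $\delta^{LR}$ by a factor of at least $n-r$.
For the bivariate polynomial kernel of degree four in the experiments of
\citet{MSS26}, one has $r\leq15$.
\end{remark}

\begin{remark}[Optimality of the constant]
Take $n=2$, $\bm K_X=\diag(1,t)$ and $\bm K_Y=\diag(t,1)$ with
$0<t<\varepsilon<1$. Then $\bm L_X=\bm e_1$, $\bm L_Y=\bm e_2$,
$\varepsilon_X=\varepsilon_Y=t$ and $\tilde\mu=0$. The two sides of
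\eqref{eq:main} are
\[
\frac{t}{(1+2\lambda)^2}+\frac{t}{(t+2\lambda)^2}
\qquad\text{and}\qquad\frac{2t(1+t)}{(t+2\lambda)^2}.
\]
Their ratio tends to one as $\lambda\to\infty$ and $t\to0$. Thus no absolute
constant smaller than one can be put in front of the right-hand side of
\eqref{eq:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The low-rank CME solves the normal equation of the full CME up to terms that
contain discarded features, and the Cholesky tolerance bounds the squared norm
of those features. This observation proves the approximation theorem of
\citet{MSS26}, sharpens it, and removes the need for a separate analysis of the
coefficient matrices.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\begin{proof}
\emph{Coordinates.} By \eqref{eq:Q}, the entries of $\bm\Phi_X\bm Q_X$ are
orthonormal. Extend them to an orthonormal basis $\bm\Psi_X$ of the span of the
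entries of $\bm\Phi_X$, and write $\bm\Phi_X=\bm\Psi_X\bm X$. The matrix
$\bm X$ has full row rank, and $\bm X^\T\bm X=\bm K_X$. Its first $m_X$ rows
form the block $\bm X_1=\bm Q_X^\T\bm K_X=(\bm L_X\bm V_X)^\T$. Let $\bm X_2$
consist of the remaining rows, if any. Then
\begin{equation}\label{eq:norms}
\|\bm X\|_F^2=\trace(\bm K_X),\qquad
\|\bm X_2\|_F^2=\trace(\bm K_X)-\|\bm L_X\|_F^2=\varepsilon_X.
\end{equation}
Define $\bm\Psi_Y,\bm Y,\bm Y_1,\bm Y_2$ likewise. The map
$\bm M\mapsto\bm\Psi_Y\bm M\bm\Psi_X^\T$ is an isometry from the Frobenius norm
into $\Hcal$, under which $\hat\mu$ and $\tilde\mu$ correspond to
\[
\hat{\bm M}=\bm Y\bm F\bm X^\T,\qquad
\tilde{\bm M}=\begin{bmatrix}\tilde{\bm F}&\bm0\\\bm0&\bm0\end{bmatrix}.
\]
The space $\tilde\Hcal$ corresponds to the matrices that vanish outside the
upper left block. Projecting $\hat\mu$ onto it therefore retains the block
$\bm Y_1\bm F\bm X_1^\T$, which is \eqref{eq:proj}.

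\emph{Normal equations.} Set $\bm C\isdef\bm X\bm X^\T+n\lambda\bm I$. The
relation $\bm X^\T\bm C=\bm F^{-1}\bm X^\T$ gives
$\hat{\bm M}\bm C=\bm Y\bm X^\T$. As $\bm X^\T$ is injective, it also shows
that every eigenvalue of $\bm C$ is one of $\bm F^{-1}$, so
$\|\bm C^{-1}\|_2\leq\|\bm F\|_2$. Since $\bm\Lambda_X=\bm X_1\bm X_1^\T$, the
definition of $\tilde{\bm F}$ reads
\[
\bm W\bm X_1^\T=n\lambda\tilde{\bm F},\qquad\text{where }
\bm W\isdef\bm Y_1-\tilde{\bm F}\bm X_1.
\]
This is the normal equation for minimizing
$\|\bm Y_1-\bm G\bm X_1\|_F^2+n\lambda\|\bm G\|_F^2$ over $\bm G$. Comparing
the minimizer $\tilde{\bm F}$ with $\bm G=\bm0$ gives
$\|\bm W\|_F\leq\|\bm Y_1\|_F\leq\|\bm Y\|_F$.

\emph{Residual.} The two normal equations yield
\begin{equation}\label{eq:key}
(\hat{\bm M}-\tilde{\bm M})\bm C
=(\bm Y-\tilde{\bm M}\bm X)\bm X^\T-n\lambda\tilde{\bm M}
=\begin{bmatrix}\bm0&\bm W\bm X_2^\T\\
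\bm Y_2\bm X_1^\T&\bm Y_2\bm X_2^\T\end{bmatrix}.
\end{equation}
We multiply by $\bm C^{-1}$ and use \eqref{eq:norms} for $\bm X$ and $\bm Y$:
\begin{align*}
\|\hat\mu-\tilde\mu\|_\Hcal^2
&\leq\|\bm F\|_2^2\big(\|\bm W\bm X_2^\T\|_F^2+\|\bm Y_2\bm X^\T\|_F^2\big)\\
&\leq\|\bm F\|_2^2
\big(\varepsilon_X\trace(\bm K_Y)+\varepsilon_Y\trace(\bm K_X)\big).
\end{align*}
This is \eqref{eq:main}, and \eqref{eq:original} follows from
$\|\bm F\|_2\leq\|\bm F\|_F$.
\end{proof}

\begin{remark}[Arbitrary coefficient matrices]
The proof uses that both estimators are ridge solutions, which is what removes
the coefficient error. The weaker bound \eqref{eq:original} holds for arbitrary
$\bm F$ and $\tilde{\bm F}$, as needed in \citet[Lemma~4.4]{FMS25}, and the
coordinates alone show this. The upper left block of
$\hat{\bm M}-\tilde{\bm M}$ is $\bm F_{\tilde\Hcal}-\tilde{\bm F}$, and the
other three have total squared norm
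\[
\|\bm Y\bm F\bm X_2^\T\|_F^2+\|\bm Y_2\bm F\bm X_1^\T\|_F^2
\leq\|\bm F\|_2^2
\big(\varepsilon_X\trace(\bm K_Y)+\varepsilon_Y\trace(\bm K_X)\big).
\]
The two terms on the left are the ones that \citet{MSS26} reach by their trace
expansion.
\end{remark}

\section{Proof of Proposition~\ref{prop:coeff}}\label{app:prop}
\begin{proof}
The upper left block of \eqref{eq:key} states that
\[
(\bm F_{\tilde\Hcal}-\tilde{\bm F})(\bm\Lambda_X+n\lambda\bm I)
+\bm Y_1\bm F\bm X_2^\T\bm X_2\bm X_1^\T=\bm0.
\]
Both $\bm F$ and $(\bm\Lambda_X+n\lambda\bm I)^{-1}$ have spectral norm at most
$1/(n\lambda)$. Hence
\[
\|\bm F_{\tilde\Hcal}-\tilde{\bm F}\|_F\leq
(n\lambda)^{-2}\|\bm Y\|_F\|\bm X_2\|_F^2\|\bm X\|_F,
\]
and \eqref{eq:norms} gives the claim.
\end{proof}

\end{document}
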